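# Optimal Exponents for Two-Phase Multiple Classification with Adaptively Collected Training Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** In two-phase $M$-ary classification, a first phase of fixed size must err with probability at most $e^{-n\lambda}$ for all generating distributions, and it should rarely call for a second phase. Existing tests prescribe the share of each class in the training data. We fix only the total number of training samples and let the test choose the class of each sample. We prove a single-letter converse for the exponent of the probability of entering the second phase, and we construct a test that attains it exactly without knowing any distribution. For every $M$ and all full-support distributions, the test is optimal on an interval of budgets above the threshold at which the exponent becomes positive. As the number of classes or the training ratio grows, the formula is attained on almost the whole range in which a second phase is useful. For $M\ge3$, the resulting exponent strictly exceeds that of every fixed allocation, even one chosen with knowledge of the distributions and the true hypothesis. We also show that some restriction on the parameters is unavoidable. Finally, when the number of classes grows, at most exponentially, we determine the optimal training ratio and attain it with three rounds of data collection.

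## I. Introduction

In $M$-ary statistical classification, a testing sequence of length $n$ is drawn from one of $M$ unknown distributions, each represented only by a training sequence. Gutman [1] required an error exponent $\lambda$ for all distributions and allowed a reject option. He proved that one test, which thresholds generalized Jensen–Shannon divergences, is asymptotically optimal at every tuple of distributions. Building on the almost-fixed-length tests of Lalitha and Javidi [2], Zhou, Diao and Bai [3] turned the reject option into a request for a second phase. Their first phase is governed by $\lambda$ and by the *excess-length exponent*, the decay rate of the probability that the second phase is needed.

These tests give all classes training sequences of the same length. Yet a distant class can be ruled out with few samples, a close class needs many, and the correct class never has to be ruled out. One would therefore like to choose the class of each training sample after seeing the earlier ones.

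Large deviations make this difficult. A short misleading prefix has subexponential cost, and it can divert a constant fraction of the budget. In the related problem of fixed-budget best-arm identification, there is in general no algorithm that matches even the best fixed allocation at all instances [4]. We ask what the best excess-length exponent is when training data are collected adaptively, and whether one test still attains it without knowing the distributions.

### A. Main Contributions

We identify a single-letter function $F_j(A)$ of the training budget and prove that it bounds the excess-length exponent (Theorem 2). The converse covers sequential tests with any number of decision times.

We construct a distribution-free test whose exponent is related to $F_j$ as the random coding exponent is related to the sphere-packing exponent (Theorem 1). Under an explicit condition the two coincide. In that range Gutman's uniform optimality survives adaptive sampling, and finding out which class should be left unsampled costs nothing in the exponent. For $M\ge3$, the test then strictly outperforms every fixed allocation (Corollary 3).

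For $M=2$, we show that the condition cannot be removed altogether (Theorem 4). For a growing number of classes, we obtain the exact training ratio at all excess-length exponents below $\lambda$ and below the limit for known distributions (Theorem 5). A finite ratio can then be as good as knowing the distributions, which never happens with equal lengths.

### B. Other Related Works

Sequential classification was studied by Haghifam, Tan and Khisti [5], Hsu, Li and Wang [6], and Li and Wang [7]. Second-order results for Gutman's problem appear in [8]. In all of these works the proportions of the training sequences are prescribed.

Adaptive sampling goes back to Chernoff [9]. With unknown distributions, first-order optimal expected sample sizes are known for best-arm identification [10] and for general multi-hypothesis problems [11]. The threshold $A_j^\circ$ below is a quantity of that kind. Our subject is the exact exponent beyond it. Exponential tails for stopping times, without sharp constants, were obtained in [12]. General fixed-budget rates have been characterized through a limit of multi-batch games [13].

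Our test uses three known ideas: successive elimination [14], probing the rivals instead of the leading candidate [15], and maximizing a likelihood ratio over windows [16]. The efficiency condition below is analogous to uniform goodness in [17].

### Notation

The alphabet $\mathcal X$ is finite with $|\mathcal X|\ge2$, and logarithms are natural. A distribution is *positive* if it has full support. We write $\hat T_{x^m}$ for the type of $x^m$ and $\|\cdot\|$ for the Euclidean norm. There are at most $(m+1)^{|\mathcal X|}$ types of length $m$, and an i.i.d. sample from $P$ has type $V$ with probability at most $e^{-mD(V\|P)}$ [18].

For $a\ge0$, the generalized Jensen–Shannon divergence is
$$G(V,Q,a):=\min_R\{aD(V\|R)+D(Q\|R)\}. \tag{1}$$
The minimizer $R=(aV+Q)/(1+a)$ is called the *centre*. The function $G$ is continuous, jointly convex in $(V,Q)$, and smooth at positive $V,Q$. It vanishes if $a=0$ or $V=Q$. If $V\ne Q$, it increases strictly in $a$, with derivative $D(V\|R)$ and limit $D(Q\|V)$. We put
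$$a_\lambda(V,Q):=\sup\{a\ge0:G(V,Q,a)\le\lambda\}\in(0,\infty].$$

## II. Problem Formulation and the Equal-Length Test

### A. Problem Formulation

Let $\mathbf P=(P_1,\dots,P_M)$ be unknown. Class $i$ has a training stream drawn i.i.d. from $P_i$. Under hypothesis $\mathrm H_j$, the testing sequence $Y^n$ is i.i.d. from $P_j$. All sequences are independent.

Fix $\alpha,\lambda>0$, and let $A:=M\alpha$ and $N:=\lfloor nA\rfloor$. In its first phase, a test reads $Y^n$ and requests at most $N$ training samples, the same total as in [3]. Each request names a class and returns the next sample of that stream. Requests may be randomized and may depend on all earlier observations. Let $N_i$ be the number of samples taken from class $i$. The phase ends with a hypothesis or a rejection.

Under $\mathrm H_j$, let $\beta_j$ be the probability of a wrong hypothesis and $\zeta_j$ the probability of rejection. A test $\Phi$ is a sequence of such procedures indexed by $n$, and its excess-length exponent is
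$$\Gamma_j(\Phi|\mathbf P):=\liminf_{n\to\infty}-\frac1n\log\zeta_j .$$

After a rejection, the second phase draws $n^2$ fresh samples from every source, a length also used in [7]. It selects the training type nearest to the testing type. For distinct distributions this errs with probability $e^{-\Omega(n^2)}$, and its expected cost vanishes if $\Gamma_j>0$. It therefore suffices to study the first phase.

Define
$$A_j^\circ:=\s\!\sum_{i\ne j}a_\lambda(P_i,P_j).$$
We use three properties of a test.

- It is **reliable** if $\beta_j\le e^{-n\lambda}$ for all $n$, $j$ and $\mathbf P$. This is Gutman's criterion. By continuity, it does not matter whether the $P_i$ are required to be distinct.
- It is **strongly reliable** if the same bound holds under $\mathrm H_j$ when the streams $i\ne j$ are arbitrary fixed sequences.
- A reliable test is **efficient** if $\zeta_j\to0$ for all positive $\mathbf P$ and all $j$ with $A>A_j^\circ$. We show below that $\zeta_j\to1$ for every reliable test when $A<A_j^\circ$.

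Any sequential test with error probability at most $e^{-n\lambda}$ for all distributions gives a reliable test: reject when it exceeds either budget. The relevant range is $\Gamma_j<\lambda$, since otherwise a guess could replace the second phase without lowering the error exponent below $\lambda$.

### B. The Equal-Length Test

With equal thresholds, the first phase of [3] takes $\alpha n$ samples from each class. It rejects when two classes have $G(\cdot,\hat T_{Y^n},\alpha)<\lambda$. It is strongly reliable once the threshold is raised by $O(n^{-1}\log n)$. When its excess-length exponent is below $\lambda$, that exponent equals
$$F_j^{\rm eq}(\alpha):=\min_{i\ne j}\ \min_{Q,V:\,G(V,Q,\alpha)\le\lambda}\{D(Q\|P_j)+\alpha D(V\|P_i)\}. \tag{2}$$
It is positive only if $A>M\max_{i\neq j}a_\lambda(P_i,P_j)$.

## III. Main Results

### A. The Two-Phase Test

The test $\Phi_\theta$ has one parameter $\theta>0$. Let $Q=\hat T_{Y^n}$ and
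$$\lambda_n:=\lambda+\frac{|\mathcal X|\log(n+1)+(|\mathcal X|+2)\log(N+1)}n. \tag{3}$$
A class is *far* if it has been sampled and the type $V$ of all its samples satisfies $D(Q\|V)>\theta$. A *window* is a block of consecutive samples of one stream.

Initially all classes are active. The test repeats the following steps.

1. If some active class is far, sample the far active class of smallest index. Otherwise, sample an active class with the fewest samples.
2. Eliminate the sampled class if it has a window, of length $m$ and type $V$, with $G(V,Q,m/n)\ge\lambda_n$.
3. If one class remains, output it. Otherwise, reject if $N$ samples have been used.

A class that resembles the testing sequence is thus sampled only when every active class does. The windows prevent a misleading prefix from diluting later evidence.

### B. Main Results and Discussions

For positive $\mathbf P$, let $p:=\min_{i,x}P_i(x)$ and define
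$$F_j(A):=\min\Big\{D(Q\|P_j)+\sum_{i\ne j}a_iD(Q_i\|P_i)\Big\}. \tag{4}$$
The minimum is over distributions $Q,(Q_i)_{i\neq j}$ and lengths $a_i\ge0$ such that
$$\sum_{i\ne j}a_i=A,\qquad G(Q_i,Q,a_i)\le\lambda\quad(i\ne j). \tag{5}$$
We call the objective in (4) the *cost*. The function $F_j$ is nondecreasing, and it is positive exactly when $A>A_j^\circ$.

For $0<\gamma<\theta<\lambda$, consider all pairs $(Q,V)$ with $D(Q\|P_j)<\gamma$. Let $\kappa_j(\gamma)$ be the smaller of
$$\inf_{D(Q\|V)>\theta}D(V\|P_j)\qquad\text{and}\qquad \frac12\min_{i\ne j}\ \inf_{D(Q\|V)\le\theta}D(V\|P_i). \tag{6}$$
Also set $\Delta:=\min\{1,\sqrt\theta-\sqrt\gamma,\sqrt\lambda-\sqrt\theta\}$.

**Theorem 1 (Achievability).** Let $0<\theta<\lambda$. The test $\Phi_\theta$ is strongly reliable and efficient. For every positive $\mathbf P$, every $j$ and every $\gamma\in(0,\theta)$,
$$\Gamma_j(\Phi_\theta|\mathbf P)\ge\min\Big\{\gamma,\ \min_{0\le B\le A}\big[F_j(B)+\kappa_j(\gamma)(A-B)\big]\Big\}. \tag{7}$$
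If
$$\alpha\sqrt M\ge\frac{12\sqrt{\lambda\gamma}}{p^3\Delta^2}, \tag{8}$$
then $\Gamma_j(\Phi_\theta|\mathbf P)\ge\min\{\gamma,F_j(A)\}$.

The test $\Phi_\infty$ is also strongly reliable, and it satisfies $\Gamma_j(\Phi_\infty|\mathbf P)\ge F_j(A/2)$ without further conditions.

**Theorem 2 (Converse).** Let $\mathbf P$ be positive with $F_j(A)<\lambda$, and let $\Phi$ be reliable. Then $\Gamma_j(\Phi|\mathbf P)\le F_j(A)$ in each of the following cases:

- (a) $\Phi$ is strongly reliable, or $M=2$.
- (b) $A\le\bar A$, where $\bar A$ depends only on $(\mathbf P,j,\lambda)$ and exceeds $A_j^\circ$. If $A_j^\circ=\infty$, then $\bar A=\infty$.
- (c) $\Phi$ is efficient.

In (a) and (b), the test may depend on $\mathbf P$ and $j$.

**Corollary 3 (Optimal exponent).** Let $\mathbf P$ be positive and $0<\theta<\lambda$.

1. If $F_j(A)\le\gamma$ for some $\gamma<\theta$ satisfying (8), then $\Gamma_j(\Phi_\theta|\mathbf P)=F_j(A)$. No strongly reliable test and no efficient test does better.
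2. If $A_j^\circ<\infty$, there is $A_{\rm cr}>A_j^\circ$ such that, for all $A\le A_{\rm cr}$,
$$\Gamma_j(\Phi_\theta|\mathbf P)=F_j(A)=\max_{\Phi\text{ reliable}}\Gamma_j(\Phi|\mathbf P).$$
3. If $M\ge3$ and $0<F_j(A)<\lambda$, every reliable test with deterministic $N_1,\dots,N_M$ has $\Gamma_j<F_j(A)$. This holds even if the $N_i$ depend on $\mathbf P$ and $j$.

Comparing (2) with (4) explains the gain. A fixed allocation fails when one rival is slow to separate from $Y^n$. The adaptive test fails only when the rivals together exhaust the budget. Retaining only the longest $a_i$ in (5), or placing the whole budget on one class, gives
$$F_j^{\rm eq}\Big(\frac{M\alpha}{M-1}\Big)\le F_j(M\alpha)\le F_j^{\rm eq}(M\alpha).$$
The threshold budget falls from $M\max_ia_\lambda(P_i,P_j)$ to $\sum_ia_\lambda(P_i,P_j)$. This saves a factor close to $M$ when one rival dominates the sum.

The true class receives no budget in (4), although the test does not know which class is true. Misleading the test into wasting budget costs at least $\kappa_j(\gamma)$ per unit. Under (8), it is cheaper to consume that budget by perturbing all rivals slightly. Hence the waste does not affect the exponent.

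For any $\alpha$ and $M$, condition (8) holds for all small $\gamma$. For fixed $p$, it holds for any given $\gamma<\theta$ once $\alpha\sqrt M$ is large, and $\theta$ may be chosen arbitrarily close to $\lambda$. Its constant is crude. The sharper bound (7) is a finite-dimensional optimization.

The three cases of Theorem 2 address an effect absent from [1]. A stream whose statistics change midway is improbable under every hypothesis. An adaptive test can search for such a change and count it against all classes at once.

### C. Numerical Example

Let $M=10$, $P_1=(0.5,0.5)$ and $P_2=(0.7,0.3)$. Let $P_3,\dots,P_{10}$ be positive binary distributions with first entry at most $0.1$. Take $\lambda=G(P_2,P_1,4)\approx0.0686$.

Since $G((0.1,0.9),P_1,1/4)\approx0.0759$, convexity gives $A_1^\circ<4+8/4=6$. Under $\mathrm H_1$, the test $\Phi_\theta$ enters the second phase with exponentially small probability already at $A=6$. The equal-length test enters it with probability tending to one for every $A<40$.

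## IV. Specialization to Binary Classification

For $M=2$, we have $F_j(2\alpha)=F_j^{\rm eq}(2\alpha)$, and the converse applies to all reliable tests. In the range of Corollary 3, adaptive collection is therefore worth exactly a doubling of both training sequences. This cannot hold for all parameters.

**Theorem 4.** Let $M=2$ and let $P\ne P'$ be positive. Suppose that
$$U:=\frac12\Big(A-\frac{\lambda}{D(P'\|P)}\Big)D(P\|P')\in(0,\lambda).$$
Then every reliable test satisfies
$$\min\{\Gamma_1(\Phi|P,P'),\ \Gamma_2(\Phi|P',P)\}\le U.$$
There are parameters for which $U<0.75\lambda$, while the value of (4) exceeds $0.9\lambda$ for both labelings.

## V. Many Classes and the Hypothesis Testing Limit

Now let $M=M_n\to\infty$ with $\log M_n=O(n)$, keeping $\alpha$ fixed. The true class $j$ has a fixed positive distribution $P$. The other distributions lie in a compact set $\mathcal K$ of positive distributions, and their empirical measure converges weakly to $\mu$. They may be arbitrarily close to one another. Define
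$$\gamma_{\rm H}:=\min\Big\{D(Q\|P):\min_{S\in\mathcal K}D(Q\|S)\le\lambda\Big\},$$
$$\alpha^*(\gamma):=\max_{Q:\,D(Q\|P)\le\gamma}\int a_\lambda(S,Q)\,\mu(dS).$$

Let $\epsilon:=1/\log\min\{M,n\}$, and define $\lambda_n$ by (3) with $N$ replaced by $3\lceil n/\epsilon\rceil$. With $Q=\hat T_{Y^n}$, the test $\Phi^{(3)}$ collects its training data in three rounds.

1. Take $\lceil\epsilon n\rceil$ samples of every class, and let $\hat S_i$ be their type.
2. Take $\lceil nb_i\rceil$ further samples of class $i$, where $b_i=\min\{a_{\lambda+\epsilon}(\hat S_i,Q),1/\epsilon\}$.
3. Take $\lceil n/\epsilon\rceil$ further samples of every surviving class.

After rounds 2 and 3, a class is eliminated if the window collected in that round has $G(V,Q,m/n)\ge\lambda_n$. The test outputs the final survivor if there is exactly one. It rejects otherwise, and it also rejects if a round would exceed the budget.

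**Theorem 5.** The test $\Phi^{(3)}$ is strongly reliable. Let $0<\gamma<\min\{\lambda,\gamma_{\rm H}\}$.

- If $\alpha>\alpha^*(\gamma)$, then $\Phi^{(3)}$ has excess-length exponent at least $\gamma$.
- If $\alpha<\alpha^*(\gamma)$, every reliable test has excess-length exponent less than $\gamma$.

Suppose that $0<\gamma_{\rm H}<\lambda$ and that a minimizing $S$ in the definition of $\gamma_{\rm H}$ is one of the classes. By the Hoeffding trade-off [19], $\gamma_{\rm H}$ bounds the exponent even when all distributions are known.

Suppose also that the closest rivals are rare, in the sense that $D(Q\|S)>\lambda$ whenever $S\in\operatorname{supp}\mu$ and $D(Q\|P)\le\gamma_{\rm H}$. Then $\alpha^*$ is bounded on $(0,\gamma_{\rm H})$, so a finite $\alpha$ attains $\gamma_{\rm H}$. Equal lengths never attain it, because $G(S,Q,\alpha)<D(Q\|S)$ for $S\ne Q$.

## VI. Proofs of the Main Results

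Throughout, $j$ is fixed, and $\mathcal D$ is the event that the first phase outputs $\mathrm H_j$. For a point satisfying (5), $R_i$ denotes the centre of $(Q_i,Q,a_i)$, and $d_i:=D(Q_i\|R_i)$. Sums over classes exclude $j$.

### A. Achievability Proof of Theorem 1

*1) Reliability.* An error under $\mathrm H_j$ requires class $j$ to be eliminated. Consider a fixed window of stream $j$ of length $m$. This window and $Y^n$ have types $(V,Q)$ with probability at most
$$e^{-mD(V\|P_j)-nD(Q\|P_j)}\le e^{-nG(V,Q,m/n)}.$$
There are at most $(N+1)^2$ windows, each with at most $(n+1)^{|\mathcal X|}(N+1)^{|\mathcal X|}$ type pairs. By (3), class $j$ is eliminated with probability at most $e^{-n\lambda}$, whatever the other streams are.

*2) Proof of (7).* Suppose the test rejects, so that $N$ samples have been used. A class is active when its last sample is requested. Hence every window among the first $N_i-1$ samples of class $i$ has $G<\lambda_n$.

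Let $s=\max\{N_j-1,0\}$, and examine the last request to class $j$. There are three cases.

- Class $j$ was never requested. Put $W=0$.
- Class $j$ was far. Its first $s$ samples have a type $V$ with $D(Q\|V)>\theta$. Put $W=s$.
- Class $j$ was not far. Then no active class was far, and another active class $i_0$ had $u\ge s$ samples. If $u>0$, their type $V$ satisfies $D(Q\|V)\le\theta$. Put $W=s+u\le2u$.

In the last two cases, call the indicated prefix *exceptional*. For each $i\ne j$, take the first $\max\{N_i-1,0\}$ samples, omitting those in the exceptional prefix if $i=i_0$. Let this window have length $na_i$ and type $Q_i$, with $Q_i$ arbitrary if the window is empty. Then $G(Q_i,Q,a_i)\le\lambda_n$, and $B:=\sum_ia_i$ satisfies
$$0\le A-B\le (W+M+1)/n.$$

These windows, the exceptional prefix and $Y^n$ are disjoint. There are polynomially many choices of their endpoints and types. For each choice, the probability is at most $e^{-nE}$, where $E$ is the cost of $(Q,(a_i,Q_i))$ plus the divergence contributed by the exceptional prefix.

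If $D(Q\|P_j)\ge\gamma$, then $E\ge\gamma$. Otherwise, (6) shows that the exceptional prefix contributes at least $\kappa_j(\gamma)W/n$. Thus
$$E\ge D(Q\|P_j)+\sum_ia_iD(Q_i\|P_i)+\kappa_j(\gamma)(A-B)-O(1/n).$$
The variables range over a compact set, the cost and $G$ are continuous, and $\lambda_n\to\lambda$. Passing to convergent subsequences proves (7).

If $\theta=\infty$, no class is far, so $N_j\le N/2+1$. Using the same windows without omitting a prefix gives $B\ge A/2-O(1/n)$. Hence $\Gamma_j\ge F_j(A/2)$.

*3) A lower bound on $\kappa_j(\gamma)$.* Now assume (8). The right side of (8) is nondecreasing in $\gamma$. We may therefore replace $\gamma$ by $\min\{\gamma,F_j(A)\}$ and assume $0<\gamma\le F_j(A)$.

We use two inequalities for distributions. Pinsker's inequality gives
$$\|S-T\|^2\le\tfrac12\|S-T\|_1^2\le D(S\|T).$$
For positive $T$, the bound $\log z\le z-1$ and Cauchy–Schwarz give
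$$\sum_xQ(x)\log\frac{S(x)}{T(x)}\le\sum_x\frac{(Q(x)-T(x))(S(x)-T(x))}{T(x)}\le\frac{\|Q-T\|\,\|S-T\|}{\min_xT(x)}. \tag{9}$$

Let $D(Q\|P_j)<\gamma$. Then $D(Q\|P_i)>\lambda$ for all $i\ne j$. Otherwise, taking $a_i=A$ and $Q_i=P_i$ would give $F_j(A)<\gamma$.

Suppose $D(Q\|V)\le\theta$, and let $r^2=D(V\|P_i)$. Applying (9) with $S=V$ and $T=P_i$ gives
$$\lambda-\theta<(\sqrt\theta+r)r/p.$$
If $r<p\Delta$, the right side is less than $(\sqrt\theta+\sqrt\lambda)\Delta\le\lambda-\theta$. Hence $r\ge p\Delta$.

Suppose instead that $D(Q\|V)>\theta$, and let $r^2=D(V\|P_j)$. If $r<p\Delta/2$, then $\min_xV(x)>p/2$. Applying (9) with $S=P_j$ and $T=V$ gives
$$\theta-\gamma<2(\sqrt\gamma+r)r/p<(\sqrt\gamma+\sqrt\theta)\Delta\le\theta-\gamma,$$
which is impossible. Together, the two cases show that
$$\kappa_j(\gamma)\ge\kappa:=p^2\Delta^2/4.$$

*4) Exactness under (8).* By (7), it remains to rule out
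$$F_j(B)+\kappa(A-B)<\gamma\quad\text{for some }B\in[0,A]. \tag{10}$$
Suppose (10) holds, and put $\eta=(A-B)/A$. Condition (8) reads $A\ge3\sqrt{M\lambda\gamma}/(p\kappa)$. Since $p\le1/2$,
$$\eta<\frac{\gamma}{\kappa A}\le\frac16\sqrt{\frac{\gamma}{M\lambda}}\le\frac16. \tag{11}$$

Take a minimizer for $F_j(B)$ and set
$$a_i'=\frac{a_i}{1-\eta},\qquad Q_i'=(1-\eta)Q_i+\eta R_i.$$
Then $\sum_ia_i'=A$. By convexity,
$$G(Q_i',Q,a_i')\le a_i'D(Q_i'\|R_i)+D(Q\|R_i)\le a_id_i+D(Q\|R_i)\le\lambda.$$
So the new point is feasible for $F_j(A)$.

Next, $\sum_xQ_i(x)\log(Q_i'(x)/P_i(x))\le D(Q_i\|P_i)$. Together with (9), this gives
$$a_i'D(Q_i'\|P_i)\le a_iD(Q_i\|P_i)+\frac{\eta a_i}{(1-\eta)p}\|R_i-P_i\|\,\|Q_i'-P_i\|.$$
Define $v,w\ge0$ by
$$v^2=\sum_ia_i\|Q_i-P_i\|^2\le\gamma,\qquad w^2=\sum_ia_i\|Q_i-R_i\|^2\le(M-1)\lambda.$$
Then $v+w\le\sqrt{2M\lambda}$, and (11) gives $v+\eta w\le\frac76\sqrt\gamma$. By Cauchy–Schwarz and the triangle inequality, the total cost increases by at most
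$$\frac{\eta(v+w)(v+\eta w)}{(1-\eta)p}\le\frac{2\eta\sqrt{M\lambda\gamma}}p\le\kappa(A-B).$$
Thus (10) implies $F_j(A)<\gamma$, a contradiction.

Finally, (8) holds for all small $\gamma$. Hence $\Gamma_j>0$ whenever $A>A_j^\circ$, and $\Phi_\theta$ is efficient. ∎

### B. Two Lemmas for the Converse

A *sampling law* draws $Y^n$ i.i.d. from some $Q$ and draws the $t$-th requested sample from a distribution $V_t$. This distribution may depend on the past and on the class requested. For two sampling laws $\tilde{\mathbb P}$ and $\mathbb P'$, given by $(Q,V_t)$ and $(Q',V'_t)$, define the random variable
$$K(\tilde{\mathbb P}\|\mathbb P'):=nD(Q\|Q')+\sum_tD(V_t\|V_t').$$

**Lemma 6.** Suppose all masses of these distributions are at least $c>0$, and $V_t\ne V_t'$ for at most $m$ requests on each path. For any event $\mathcal E$ of the first phase and any $k,\delta>0$,
$$\tilde{\mathbb P}\{\mathcal E,\ K\le nk\}\le e^{n(k+\delta)}\mathbb P'(\mathcal E)+\frac{(n+m)\log^2(1/c)}{n^2\delta^2}.$$

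*Proof.* Under $\tilde{\mathbb P}$, the log-likelihood ratio minus $K$ is a sum of martingale differences with total variance at most $(n+m)\log^2(1/c)$. Apply Chebyshev's inequality, and change measure on the event that the log-likelihood ratio is at most $n(k+\delta)$. ∎

When $m=O(n)$, the lemma has two consequences.

- **(C1)** If $\mathbb P'(\mathcal D)\le e^{-n\lambda}$ and $k<\lambda$, then $\tilde{\mathbb P}\{\mathcal D,K\le nk\}\to0$.
- **(C2)** Let $\mathbb P'$ be the true law under $\mathrm H_j$, let the test be reliable, and let $k<\lambda$. If $\tilde{\mathbb P}\{\mathcal D^c,K\le nk\}$ does not tend to zero, then $\Gamma_j\le k$. Indeed, the lemma bounds $\beta_j+\zeta_j$ from below, while $\beta_j\le e^{-n\lambda}$.

A *strict version* of a feasible point is obtained by mixing $Q$ and every $Q_i$ with the uniform distribution, using a common small weight $t>0$. All distributions become positive, and convexity gives $G(Q_i,Q,a_i)\le(1-t)\lambda$. The change in cost vanishes as $t\to0$.

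**Lemma 7.** If $F_j(A)>0$, every minimizer of (4) consists of positive distributions and satisfies $G(Q_i,Q,a_i)=\lambda$ for all $i\ne j$. In particular, $a_i,d_i>0$. If $M\ge3$, then also $Q_i\ne P_i$ for all $i\ne j$.

*Proof.* Suppose constraint $i$ is slack. We may take $Q_i=P_i$: either $a_i=0$, or moving $Q_i$ towards $P_i$ would lower the cost. Transfer a small fraction of every other length to class $i$. This makes all constraints slack without raising the cost. Moving all distributions slightly towards their true values then lowers the cost, a contradiction. So all constraints are tight.

If some distribution had a zero entry, the cost of the strict versions would have derivative $-\infty$ at $t=0$. This proves positivity.

Finally, suppose $M\ge3$ and $Q_i=P_i$. Replace $Q_i$ by $(1-t)Q_i+tR_i$ and $a_i$ by $a_i/(1-t/2)$. Take the added length proportionally from the other classes. Every constraint gains slack $\Omega(t)$, and the cost rises by at most $O(t^2)$.

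Now mix all distributions with their true values, using weight $ct$ for a small constant $c$. By smoothness the point stays feasible. By convexity its cost is multiplied by at most $1-ct$. For small $t$, this contradicts minimality. ∎

### C. Converse Proof of Theorem 2

*1) The case $F_j(A)=0$.* Take a strict version of a feasible point with $Q=P_j$ and $Q_i=P_i$. Under $\tilde{\mathbb P}$, draw $Y^n$ from $Q$, each stream $i\ne j$ from $Q_i$, and stream $j$ from $P_j$.

Let $\mathbb P^{(i)}$ be obtained by drawing both $Y^n$ and stream $i$ from $R_i$ instead. This is an instance of $\mathrm H_i$, so $\mathbb P^{(i)}(\mathcal D)\le e^{-n\lambda}$. On every path, some $i\ne j$ has $N_i\le na_i$. For that $i$,
$$K(\tilde{\mathbb P}\|\mathbb P^{(i)})\le nG(Q_i,Q,a_i)\le n(1-t)\lambda. \tag{12}$$
By (C1) and a union bound, $\tilde{\mathbb P}(\mathcal D)\to0$. Relative to the true law, $K/n$ is uniformly small as $t\to0$. Hence (C2) gives $\Gamma_j=0$.

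If $A<A_j^\circ$, the constraints can be made strict without perturbing any distribution. The same argument then gives $\zeta_j\to1$.

*2) Case (a).* Assume from now on that $F_j(A)>0$. Take a strict version of a minimizer. Define $\tilde{\mathbb P}$ as in part 1, except that stream $i\ne j$ reverts to $P_i$ after $\lceil na_i\rceil$ samples. Relative to the true law, $K/n$ is at most the cost of this point plus $O(1/n)$. By (C2), and letting $t\to0$, it suffices to prove that $\tilde{\mathbb P}(\mathcal D)\to0$.

Obtain $\mathbb P^{(i)}$ by drawing $Y^n$ and all of stream $i$ from $R_i$, leaving the other streams as they are under $\tilde{\mathbb P}$. Strong reliability gives $\mathbb P^{(i)}(\mathcal D)\le e^{-n\lambda}$. For $M=2$, the other stream is i.i.d., so reliability suffices. Now (12) and (C1) apply as before.

*3) Case (b).* Let $A_j^\circ<\infty$. Put
$$h=\sum_i\frac1{d_i},\qquad \sigma=\max_{i\ne j}D(P_i\|Q_i).$$
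As $A\downarrow A_j^\circ$, we have $F_j(A)\to0$, because a strict version of a zero-cost point stays feasible when its lengths increase slightly.

Tightness of the constraints keeps the $a_i$ of a minimizer away from zero. Hence $Q\to P_j$ and $Q_i\to P_i$, so $\sigma\to0$. Moreover, $P_i\ne P_j$ and $d_i\ge\|Q_i-Q\|^2/(1+A)^2$, so $h$ stays bounded. Choose $\bar A>A_j^\circ$ such that $\sigma h<1$ for all $A\in(A_j^\circ,\bar A]$. This inequality persists for strict versions with small $t$.

Keep the law $\tilde{\mathbb P}$ of part 2, but use the i.i.d. reference laws $\mathbb P^{(i)}$ of part 1. On a given path, choose $i\ne j$ maximizing $(na_i-N_i)d_i$, and call the maximum $z\ge0$.

The budget constraint implies that the total excess is at most the total deficit:
$$\sum_l(N_l-na_l)_+\le\sum_l(na_l-N_l)_+\le zh.$$
Each sample drawn after a stream reverts contributes at most $\sigma$ to $K(\tilde{\mathbb P}\|\mathbb P^{(i)})$, and stream $i$ has not reverted. Therefore
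$$K(\tilde{\mathbb P}\|\mathbb P^{(i)})\le nG(Q_i,Q,a_i)-z+\sigma hz\le n(1-t)\lambda.$$
Again (C1) gives $\tilde{\mathbb P}(\mathcal D)\to0$.

*4) Case (c).* Here efficiency forces the test to commit to a particular allocation, and we perturb only its last samples.

Take a minimizer itself. By Lemma 7,
$$D(Q\|R_i)+a_id_i=\lambda\qquad(i\ne j). \tag{13}$$
For small $|s|$, let $Q_i^s=Q_i+s(Q_i-R_i)$, and define
$$\rho_l(s)=\frac{D(Q_l^s\|R_l)}{d_l}+D(Q_l^s\|Q_l)\sum_{i\ne j,l}\frac1{d_i}.$$
Then $\rho_l(0)=1$ and
$$\rho_l'(0)=\frac1{d_l}\sum_x(Q_l(x)-R_l(x))\log\frac{Q_l(x)}{R_l(x)}>0.$$
Fix $\xi>0$ with $\max_l\rho_l(-\xi)<1$. Given a small $\eta>0$, choose $s\in(0,\eta)$ so small that
$$(1-\eta)\max_l\rho_l(s)+\eta\max_l\rho_l(-\xi)<1 \tag{14}$$
and
$$D(Q\|R_i)+(a_i-\eta)D(Q_i^s\|R_i)<\lambda\qquad(i\ne j). \tag{15}$$

Let $\mathbb P^s$ be the instance of $\mathrm H_j$ in which class $j$ has distribution $Q$ and each class $i\neq j$ has distribution $Q_i^s$. The derivative of $G(Q_i^s,Q,a_i)$ at $s=0$ is $a_id_i\rho_i'(0)>0$. So $a_\lambda(Q_i^s,Q)<a_i$, and this instance has threshold less than $A$. Efficiency gives $\mathbb P^s(\mathcal D)\to1$.

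Apply (C1) to $\mathbb P^s$, with the reference law that draws $Y^n$ and stream $i$ from $R_i$. By (15), with probability tending to one, $N_i\ge n(a_i-\eta)$ for all $i\ne j$. The budget constraint then gives
$$N_i\le n(a_i+M\eta)\quad(i\ne j),\qquad N_j\le nM\eta. \tag{16}$$

Let $\tilde{\mathbb P}$ agree with $\mathbb P^s$ on $Y^n$ and on the first $\lfloor(1-\eta)nA\rfloor$ requests. Afterwards it answers requests to class $i\ne j$ from $Q_i^{-\xi}$, and requests to class $j$ from $Q$.

The counts in the initial part satisfy (16) with probability tending to one. Every sample contributes at most $\log(1/p)$ to $K$ relative to the true law. Thus, with probability tending to one, this $K/n$ is at most
$$D(Q\|P_j)+\sum_i(a_i+M\eta)D(Q_i^s\|P_i)+(M+A)\eta\log(1/p)+o(1). \tag{17}$$

It remains to show that $\tilde{\mathbb P}(\mathcal D)\to0$. Let $\mathbb P^{(i)}$ be the instance of $\mathrm H_i$ with distributions $R_i$ for class $i$, $Q$ for class $j$, and $Q_l$ for every other class $l$. Write $K_i=K(\tilde{\mathbb P}\|\mathbb P^{(i)})$.

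A sample of class $l\ne j$ drawn from $Q_l^{s'}$ contributes $\rho_l(s')$ to $\sum_iK_i/d_i$. A sample of class $j$ contributes nothing. By (14) and (13), there is $\delta>0$ such that, on every path,
$$\sum_i\frac{K_i}{d_i}\le n\sum_i\frac{D(Q\|R_i)}{d_i}+n(A-\delta)+1=n(\lambda h-\delta)+1,$$
where $h=\sum_i1/d_i$. Hence $\min_iK_i\le n(\lambda-\delta/(2h))$ for large $n$. By (C1), $\tilde{\mathbb P}(\mathcal D)\to0$.

Now (C2) bounds $\Gamma_j$ by (17), which tends to $F_j(A)$ as $\eta\to0$. ∎

### D. Proof of Corollary 3

Part 1 combines Theorems 1 and 2.

For part 2, recall that $F_j(A)\to0$ as $A\downarrow A_j^\circ$. In this limit, (8) holds with $\gamma=F_j(A)$. Apply Theorem 1 and Theorem 2(b). For $A\le A_j^\circ$, all exponents are zero by part 1 of the converse proof.

For part 3, take a minimizer. A deterministic allocation has $N_i\le na_i$ for some fixed $i\ne j$ and infinitely many $n$. Change only the laws of $Y^n$ and stream $i$, using a strict version of $(Q,Q_i)$. Along this subsequence, (C1) and (C2) give
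$$\Gamma_j\le D(Q\|P_j)+a_iD(Q_i\|P_i).$$
By Lemma 7, the remaining terms of (4) are positive, so this bound is less than $F_j(A)$. ∎

### E. Proof of Theorem 4

Take $a$ slightly below $\lambda/D(P'\|P)$, and put $m=\lceil n(A-a)/2\rceil$. Under $\tilde{\mathbb P}_1$, draw $Y^n$, stream 1 and the first $m$ samples of stream 2 from $P$. Draw the rest of stream 2 from $P'$. Define $\tilde{\mathbb P}_2$ by exchanging the streams.

Let $\mathcal W_i$ be the event that stream $i$ is the first to supply $m$ samples. These two events are disjoint, and each has the same probability under both laws. Passing to a subsequence and relabeling, assume $\tilde{\mathbb P}_1(\mathcal W_2)\le1/2$.

Outside $\mathcal W_2$, the test sees at most $na$ samples from $P'$. Apply (C1) with $j=1$, taking as reference the instance $(P,P)$ of $\mathrm H_2$. This gives $\tilde{\mathbb P}_1(\mathcal D\setminus\mathcal W_2)\to0$, so $\tilde{\mathbb P}_1(\mathcal D^c)\ge1/2-o(1)$.

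Relative to the true law, $K\le mD(P\|P')$. Apply (C2) and let $a\uparrow\lambda/D(P'\|P)$ to obtain the bound $U$.

For the last assertion, use the Bhattacharyya distance $b(S,T)=-\log\sum_x\sqrt{S(x)T(x)}$. It satisfies $D(V\|S)+D(V\|T)\ge2b(S,T)$ for every $V$. Adding the constraint (5) to the cost therefore gives
$$F_1(A)+\lambda\ge\min_R\{2b(P,R)+2Ab(P',R)\}.$$
Set $\lambda=Ab(P,P')$ and let $A\to0$. The minimizing $R$ tends to $P$, so $\liminf F_1(A)/\lambda\ge1$. The other labeling has the same value.

Take $P=(0.999,0.001)$ and $P'=(0.001,0.999)$. Both relative entropies are approximately $6.893$, and $b(P,P')\approx2.761$. Hence $U/\lambda\approx0.748$ for every $A$, and a sufficiently small $A$ completes the proof. ∎

### F. Proof of Theorem 5

Strong reliability follows as in Section VI-A, since every window used lies within the first $3\lceil n/\epsilon\rceil$ samples of its stream. Also, $\lambda_n-\lambda=O(n^{-1}\log n)$.

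Let $\mathcal B=\{Q:D(Q\|P)\le\gamma\}$. Since $\gamma<\gamma_{\rm H}$, we have $D(Q\|S)>\lambda$ on $\mathcal B\times\mathcal K$. By compactness, there are $r>0$ and $a_0<\infty$ with
$$G(V,Q,a_0)\ge\lambda+r\qquad(Q\in\mathcal B,\ V\in\mathcal K_r). \tag{18}$$
Here $\mathcal K_r$ is the closed $r$-neighbourhood of $\mathcal K$ in the maximum norm, and it contains only positive distributions.

On $[\lambda/2,\lambda+r]\times\mathcal K_r\times\mathcal B$, the function $a_\ell(V,Q)$ is the unique root of $G=\ell$. It is therefore uniformly continuous and bounded away from zero and infinity. In particular, the average of $a_\ell(P_i,Q)$ over the rivals converges to $\int a_\ell(S,Q)\,\mu(dS)$, uniformly in $Q\in\mathcal B$.

*1) Achievability.* The testing type leaves $\mathcal B$ with probability at most $e^{-n\gamma+o(n)}$. Condition on a testing sequence with type $Q\in\mathcal B$, and first ignore the budget.

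Call a rival $i$ *bad* if its type in round 1 or round 2 differs from $P_i$ by more than $\epsilon^2$ in the maximum norm. For a rival that is not bad, uniformly,
$$b_i=a_{\lambda+\epsilon}(\hat S_i,Q)=a_\lambda(P_i,Q)+o(1).$$
The function $G$ is Lipschitz in $V$ on the compact set under consideration. So the round-2 statistic of this rival is at least $\lambda+\epsilon-O(\epsilon^2)>\lambda_n$, and the rival is eliminated.

Given $Y^n$, the rivals are bad independently. By Hoeffding's inequality, each is bad with probability at most $4|\mathcal X|e^{-2n\epsilon^5}\le e^{-n\epsilon^5}$ for large $n$. Thus the probability that at least $\epsilon^2M$ rivals are bad is at most $2^Me^{-nM\epsilon^7}$. This is superexponentially small in $n$, because $n\epsilon^7\to\infty$ and $M\epsilon^7\to\infty$.

If fewer rivals are bad, the three rounds use at most
$$M\lceil\epsilon n\rceil+Mn(\alpha^*(\gamma)+o(1))+2(\epsilon^2M+1)\lceil n/\epsilon\rceil=Mn(\alpha^*(\gamma)+o(1))$$
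samples, which is within the budget.

By (18), a rival survives round 3 only if its type in that round leaves $\mathcal K_r$. The probability that this happens for some rival is at most $2M|\mathcal X|e^{-2r^2n/\epsilon}$. This is also superexponentially small, since $\log M=O(n)$.

Finally, the true class is eliminated with probability at most $e^{-n\lambda}$. Adding these bounds gives $\zeta_j\le e^{-n\gamma+o(n)}$.

*2) Converse.* Let $\alpha<\alpha^*(\gamma)$. By continuity, there are a positive $Q$ with $D(Q\|P)<\gamma$, a number $\ell\in(\lambda/2,\lambda)$, and $\alpha'>\alpha$ such that
$$m_i:=\lfloor na_\ell(P_i,Q)\rfloor\quad\text{satisfy}\quad\sum_im_i\ge\alpha'Mn$$
for large $n$. Under $\tilde{\mathbb P}$, draw $Y^n$ from $Q$ and leave all streams unchanged.

For a rival $i$, compare with the law that draws $Y^n$ and the first $m_i$ samples of stream $i$ from the centre of $(P_i,Q,m_i/n)$. On $\{N_i\le m_i\}$, this law agrees with an instance of $\mathrm H_i$, and $K\le n\ell$. Lemma 6 therefore gives
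$$\tilde{\mathbb P}\{\mathcal D,N_i\le m_i\}\le\delta_n,$$
where $\delta_n\to0$ uniformly in $i$. Consequently,
$$\alpha Mn\,\tilde{\mathbb P}(\mathcal D)\ge\sum_i\tilde{\mathbb E}[N_i\mathbf 1_{\mathcal D}]\ge\big(\tilde{\mathbb P}(\mathcal D)-\delta_n\big)\sum_im_i.$$
Since $\alpha'>\alpha$, this forces $\tilde{\mathbb P}(\mathcal D)\to0$. By (C2), the excess-length exponent is at most $D(Q\|P)<\gamma$. ∎

## VII. Conclusion

We determined the optimal excess-length exponent of two-phase multiple classification with adaptively collected training data, on an interval of budgets above the threshold for every positive tuple. For strongly reliable or efficient tests, the same formula holds on the explicit range (8). A single distribution-free test attains it and, for $M\ge3$, strictly outperforms every fixed allocation. With many classes, three rounds suffice to attain the optimal training ratio.

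For fixed $M$, the result does not cover all parameters. Outside the exact range, $\Phi_\infty$ meets the converse within a factor of two in the budget, and Theorem 4 shows that a gap can be real. The optimal trade-off among different tuples in that regime remains open, as does the problem in which testing and training samples share one budget.
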